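\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\tO}{\tilde O}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\nB}[1]{\|#1\|_{\mathcal B}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\title{Beyond Lazy Training: A Sharp Law of Robustness\\ for Minimum-Norm Two-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model needs about $Nd$ parameters to fit $N$ noisy samples in dimension $d$ robustly. Bombari, Kiyani and Mondelli asked when this many parameters are also enough for empirical risk minimization (ERM), and gave answers for two linearized models. We study the question for the two-layer network itself. Both layers are optimized, and ERM returns an interpolator of minimum norm, which for ReLU is the limit of vanishing weight decay. We take spherical inputs, Gaussian label noise, $N=d^\kappa$ with $\kappa$ non-integer, and any width $k\ge N$. Let $\alpha$ be one minus the distance from $\kappa$ to the degrees present in the Hermite expansion of the activation, or zero if this is negative. If $\alpha>8/\kappa$, the sensitivity caused by fitting the noise is at least $d^{\alpha/2}$ up to logarithms, however wide the network is. If the activation is smooth and a fraction of the labels is clean, this exponent is exact. For $\kappa>8$ and $\alpha=0$, the sensitivity then drops to at most $d^{4/\kappa+o(1)}$, with $N$ neurons. The proofs rest on a linear response theorem for spherical spin glasses, which controls the minimum norm to a relative accuracy approaching $1/d$.
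\end{abstract}

\section{Introduction}

A network that fits its training data can often be made to change its output by a small perturbation of the input \cite{Sze}. One explanation is a lack of capacity. The universal law of robustness \cite{BS}, conjectured for two-layer networks in \cite{BLN}, says that a model with $p$ parameters which fits $N$ noisy samples in dimension $d$ has Lipschitz constant at least about $\sqrt{Nd/p}$. A robust two-layer network therefore needs about one neuron per sample.

Bombari, Kiyani and Mondelli \cite{BKM} asked whether empirical risk minimization (ERM) is robust once this condition holds. They found that random features with $\E_{G\sim\mathcal N(0,1)}[\phi'(G)]\ne0$ are non-robust at every width, while the neural tangent kernel (NTK) with an even activation $\phi$ meets the universal bound. Both models are linear in their trainable parameters, and the analysis starts from a closed formula for the solution. A network that learns its first layer has no such formula, and it is free to place its neurons anywhere. This raises the question:
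\begin{center}
\emph{Does over-parameterization make ERM robust when the features are learned?}
\end{center}
We consider the interpolating network of minimum norm, with $N=d^\kappa$ samples and any width $k\ge N$. We measure non-robustness by a test-point average of the sensitivity of \cite{BKM}. Writing $\mu_m$ for the Hermite coefficients of $\phi$, the answer is governed by
\begin{equation}\label{eq:alpha}
\alpha:=\max\big(\{0\}\cup\{1-|\kappa-m|:\ \mu_m\neq0\}\big).
\end{equation}
Only the two degrees adjacent to $\kappa$ affect this number.

\paragraph{Main contribution.}
\begin{itemize}
\item If $\alpha>8/\kappa$, fitting the noise creates sensitivity at least $d^{\alpha/2}$, up to logarithms, at \emph{every} width $k\ge N$ (Theorem \ref{thm:lower}). The part of this bound that comes from the degree $\lceil\kappa\rceil$ holds for all $\kappa>3$. The result covers ReLU networks with vanishing weight decay, and it covers even activations.
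\item For $\kappa>8$, smooth activations and a fraction of clean labels, the sensitivity is at most $d^{\max(\alpha/2,\,4/\kappa)+o(1)}$ (Theorem \ref{thm:upper}). So the exponent $\alpha/2$ above is exact. When both adjacent coefficients vanish, ERM is robust up to a small power of $d$ with $p=\Theta(Nd)$ parameters.
\end{itemize}
To our knowledge, these are the first matching bounds on the robustness of ERM with learned features at polynomial sample sizes. A sensitivity of order one corresponds to a squared test error of order $1/d$, so we need much more than the limit of the risk. Two ideas provide this accuracy.
\begin{itemize}
\item The useful neurons are near-ground states of a spherical spin glass. We show that its Gibbs measure, averaged over a slight perturbation of the disorder, is almost a \emph{linear} function of the disorder (Theorem \ref{thm:response}). The resulting \emph{response kernel} replaces the missing closed formula.
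\item The labels that are clean do not enter this spin glass. They act as an independent test sample for the whole set of nearly optimal networks.
\end{itemize}

\section{Related work}

\paragraph{Laws of robustness.} The lower bounds of \cite{BLN,BS} apply to all interpolators, and \cite{Shm} removes the restriction on the size of the weights for piecewise-linear activations. These bounds give no obstruction to robustness when $k\ge N$, which is our regime. The adversarial risk of interpolators in nonparametric regression is studied in \cite{PY,Hou}.

\paragraph{Random features and NTK.} The closest work is \cite{BKM}, which treats random features for $N\ll d^{3/2}$ and the NTK for $k=O(d)$. Dohmatob \cite{Doh} bounds a Sobolev seminorm for the same models, observes multiple descent, and names fully trained networks as the next step. Trained networks appear in \cite{DB}, with a quadratic teacher and infinite data. The ratios $N/d^m$ and $d^m/N$ behind \eqref{eq:alpha} are familiar from kernel regression \cite{LRZ,GMMM,MMM}.

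\paragraph{Minimum-norm networks.} Our estimator is the convex neural network of \cite{Ben,Bach}. Its norm is the one induced by weight decay for ReLU \cite{NTS}, and it describes the implicit bias of wide networks in classification \cite{CB}. Non-robustness of this bias is proved in \cite{VYS,FVBS} for nearly orthogonal samples or clusters. Those arguments do not apply to generic data with $N\gg d$. Bounding the risk of an interpolator through a sharp bound on its norm is the strategy of \cite{KZSS,WDY}, where the features are Gaussian.

\paragraph{Spin glasses.} Bounding the low-order Hermite coefficients of a free energy is Chatterjee's spectral method for superconcentration \cite{Cha}. Studying near-maximizers through an independent perturbation is also standard in that area \cite{Cha,DEZ}. Our construction of interpolators from the linear part of a smoothed map is in the spirit of $K$-convexity \cite{Pis}.

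\section{Preliminaries}

\paragraph{Notation.} Asymptotics refer to $d\to\infty$, and constants may depend on $\phi$, $\kappa$ and the noise fraction $\gamma$ below. The symbols $\tO,\tilde\Omega$ hide powers of $\log d$, and ``w.h.p.'' means with probability $1-o(1)$. We write $|\cdot|$ for Euclidean and Frobenius norms. The unit sphere of $\R^d$ is $\Sp$, with uniform law $\tau$. For a function on a sphere or on $\Sp\times\Sp$, $\|\cdot\|_q$ is its $L^q$ norm under the uniform law. Scalar functions act on vectors entrywise.

\paragraph{Minimum-norm networks.} Let $X\in\R^{N\times d}$ have rows $x_i$ and let $Y\in\R^N$. A network of width $k$ is a function
\[
f(x)=\sum_{j=1}^k a_j\phi(w_j^\top x),\qquad a_j\in\R,\quad w_j\in\Sp .
\]
Its norm $\nB f$ is the infimum of $\sum_j|a_j|$ over all representations. An \emph{ERM solution} $\hat f$ is a minimizer of
\begin{equation}\label{eq:erm}
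\min_{a_j,\,w_j}\ \sum_{j=1}^k|a_j|\qquad\text{subject to } f(X)=Y .
\end{equation}
For ReLU, homogeneity makes this the same as minimizing $\frac12\sum_j(a_j^2+|w_j|^2)$ over unconstrained weights.

Let $M$ be the gauge of the compact convex set ${\rm conv}\{\pm\phi(Xw):w\in\Sp\}\subset\R^N$. By Carath\'eodory's theorem, the value of \eqref{eq:erm} is $M(Y)$ for every $k\ge N$. For a signed measure $\nu$, the quantity $M(\int\phi(Xw)\nu(dw))$ is at most the total variation of $\nu$.

\paragraph{Sensitivity.} For a test point $z$ uniform on $\sqrt d\,\Sp$, put
\[
\cS(f):=\E_z\big[\,|z|\,|\nabla f(z)|\,\big],
\]
where $\nabla$ is the gradient along the sphere, as in \cite{Doh}. This is the scale-invariant sensitivity of \cite{BKM}, averaged over $z$ and restricted to directions tangent to the data. A robust model has $\cS(f)=O(1)$. Our lower bounds hold a fortiori for the Euclidean gradient, and for $\sqrt d$ times the Lipschitz constant.

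\paragraph{Spherical harmonics.} Let $D_m=\Theta(d^m)$ be the dimension of the harmonics of degree $m$, let $\mathsf P_m$ be the projection on them, and let $Q_m$ be the Gegenbauer polynomial with $Q_m(1)=1$. The polynomials $q_m(t)=\sqrt{D_m}\,Q_m(t/\sqrt d)$ are orthonormal for the law of $w^\top z$. We write
\[
\phi=\sum_{m\ge0}\sigma_mq_m,\qquad \phi_{\ge m}=\phi-\sum_{j<m}\sigma_jq_j,\qquad K_m=\big(Q_m(x_i^\top x_j/d)\big)_{i,j\le N}.
\]
The coefficient $\sigma_m$ tends to the Hermite coefficient $\mu_m$.

\section{Main Result on Non-Robustness}\label{sec:lower}

We make the following assumptions for the rest of the paper.

\begin{assumption}[Data distribution]\label{a1}
The inputs $x_i$ are independent and uniform on $\sqrt d\,\Sp$.
\end{assumption}

\begin{assumption}[Labels]
$Y=g(X)+\epsilon$, where $g$ is a network with $\nB g\le\sqrt{N/d^3}$. The first $n=\lceil\gamma N\rceil$ entries of $\epsilon$ are independent standard Gaussians, independent of $X$, and the others are zero. Here $\gamma\in(0,1]$ is fixed.
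\end{assumption}

The choice $g=0$, $\gamma=1$ gives random labels. We bound $\cS(\hat f-g)$, the sensitivity caused by training. It differs from $\cS(\hat f)$ by at most $\cS(g)$, so our bounds also describe $\hat f$ whenever the ground truth is robust.

\begin{assumption}[Activation function]
The function $\phi$ is fixed, Lipschitz and not affine.
\end{assumption}

Such a function is not a polynomial, so infinitely many $\mu_m$ are non-zero.

\begin{assumption}[Over-parameterization]\label{a4}
$N=\lfloor d^\kappa\rfloor$ for a fixed non-integer $\kappa>3$, and $k\ge N$. We set $\ell=\lceil\kappa\rceil$.
\end{assumption}

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{a1}--\ref{a4} hold. Then w.h.p.\ ERM solutions exist, and all of them satisfy the following.
\begin{enumerate}
\item[(a)] If $\mu_\ell\ne0$, then
\[
\cS(\hat f-g)=\tilde\Omega\Big(\sqrt{N/d^{\ell-1}}\Big)\gg1 .
\]
This also holds for every interpolating network of norm at most $(1+c_0)M(Y)$, where $c_0>0$ is a constant.
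\item[(b)] If $\alpha>8/\kappa$, then $\cS(\hat f-g)=\tilde\Omega(d^{\alpha/2})$.
\end{enumerate}
The same lower bounds hold for $\sqrt d\,\|\hat f-g\|_1$.
\end{theorem}

\paragraph{Beyond linearized models.} Theorem \ref{thm:lower} is the counterpart, for learned features, of the negative result of \cite{BKM}. For example, a ReLU network with vanishing weight decay and $N=d^{3.9}$ has sensitivity $\tilde\Omega(d^{0.45})$ on random labels at every width $k\ge N$. The universal law gives at most a constant here.

\paragraph{Impact of the activation function.} For $m\ge2$, the coefficients of ReLU, softplus and cosine are non-zero exactly for even $m$, and those of $\tanh$ exactly for odd $m$. (For softplus and $\tanh$, use that ${\rm sech}^2$ has a positive Fourier transform.) For the first three, $\alpha$ is thus the distance from $\kappa$ to the odd integers. For $\tanh$, it is the distance to the even integers. Evenness therefore shifts the non-robust sample sizes without removing them. If no coefficient vanishes, as for $\cos t+\sin t$, then $\alpha\ge1/2$, and the sensitivity is $\tilde\Omega(d^{1/4})$ for every non-integer $\kappa>16$.

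\subsection{Outline of the Argument of Theorem \ref{thm:lower}}

\paragraph{Step 1. A smoothed spin glass responds linearly.} A cheap interpolator should use neurons that nearly maximize a random field such as $|\epsilon^\top\phi_{\ge\ell}(Xw)|$. Given $X$, this field is Gaussian and nearly rotation invariant.

Call $\xi=\sum_{m\ge\ell-1}\xi_mQ_m$ \emph{admissible} if $0\le\xi_m\le2\sigma_m^2$. We identify $\xi$ with the kernel $\xi(w^\top w')$, and let $H^\xi$ be the centered Gaussian field on $\Sp$ with this covariance. Its ground state is $\cE(\xi)=\E\sup|H^\xi|$. We put $\cE_m=\cE(\sum_{j\ge m}\sigma_j^2Q_j)$.

Fix $\vartheta\in(0,1)$ and set $J=d^\vartheta$ and $\beta=J\sqrt d$. The Gibbs measure of a field $H$ is the law on $\{\pm1\}\times\Sp$ with density proportional to $e^{\beta sH(w)}$. Brackets $\langle\cdot\rangle$ denote averages over independent samples $(s_a,w_a)$ from it, called replicas. For the field $H^\xi$, define the susceptibilities
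\[
\chi_m=\beta\,\E\big\langle1-s_1s_2Q_m(w_1^\top w_2)\big\rangle\in[0,2\beta].
\]
Let $\mathsf m$ be the sum of three laws on $\Sp\times\Sp$: the product $\tau\otimes\tau$, the uniform law on the diagonal, and the law of $(w_1,w_2)$ under $\E\langle\cdot\rangle$ for $H^\xi$. Put $p_*=\log^2d$.

\begin{theorem}\label{thm:response}
Fix $X$ and an admissible $\xi$. Let $H(w)=\zeta^\top v(w)$, where $\zeta$ is a standard Gaussian vector and $v$ is a $d^{O(1)}$-Lipschitz map. Set
\[
E(w,w')=v(w)^\top v(w')-\xi(w^\top w'),\qquad \varrho=\|E\|_{L^{p_*}(\mathsf m)}+\|\xi\|_{p_*},
\]
and suppose that
\begin{equation}\label{eq:hyp}
\beta^2J\,(\|E\|_\infty+\|\xi\|_{2J})=o(1).
\end{equation}
Then
\begin{gather}
\E\big|\sup|H|-\cE(\xi)\big|=\tO(\sqrt d/J),\label{eq:super}\\
\E\,M\Big(\int\phi(Xw)\sum_m\chi_m(\mathsf P_mH)(w)\,\tau(dw)\Big)\le1+\tO\big(J^{-1}+\beta^3\varrho^{3/2}N^{1/4}\big).\label{eq:resp}
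\end{gather}
\end{theorem}

\emph{Proof sketch.} Expand the Gibbs measure in Hermite polynomials of $\zeta$. The term of order $j$ is bounded by a product of $j$ covariances between independent, nearly uniform points. Hence all orders from $3$ to $J$ are tiny, and even orders vanish by symmetry. Resampling a fraction $\tO(1/J)$ of the disorder removes the orders above $J$, and only the linear term is left. \qed

\paragraph{Step 2. The minimum norm.} Theorem \ref{thm:response} says that a network of norm about one produces the outputs $n^{-1/2}\cR\epsilon$, where $\cR=\sum_{m\ge\ell}\chi_m\sigma_m^2K_m$ is the \emph{response kernel}. This matrix is close to $\cE_\ell I$, and inverting it approximately gives an interpolator. Put
\[
B=\frac{\sqrt n}{\cE_\ell}=\Theta\big(\sqrt{N/d}\big),\qquad r_+=\mathbf 1\{\mu_\ell\ne0\}\frac N{d^\ell},\qquad r_-=\mathbf 1\{\mu_{\ell-1}\neq0\}\frac{d^{\ell-1}}N .
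\]

\begin{theorem}\label{thm:norm}
Let Assumptions \ref{a1}--\ref{a4} hold. Then $M(\epsilon)\le(1+o(1))B$ w.h.p. If $\kappa>8$, then for a constant $c>0$, w.h.p.,
\[
M(\epsilon)\le\big(1-c\,r_-+\tO(r_++d^{-1+8/\kappa})\big)B .
\]
\end{theorem}

\paragraph{Step 3. Cheap interpolators must use a low degree.} If $\mu_\ell\ne0$, removing the degree $\ell$ lowers the ground state by a constant factor. In a network of norm about $B$, the degrees above $\ell$ therefore leave a constant fraction of the noise unexplained. That fraction is fitted by a polynomial of degree $\ell$, which has a large gradient. Similarly, the saving $c\,r_-$ can only come from a polynomial of degree $\ell-1$. All three steps are proved in Appendix \ref{app:lower}.

\section{Main Result on Robustness}\label{sec:upper}

We call $\phi$ \emph{smooth} if its derivatives of every positive order exist and are bounded. Examples are $\tanh$, softplus and trigonometric polynomials.

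\begin{theorem}\label{thm:upper}
Let Assumptions \ref{a1}--\ref{a4} hold with $\kappa>8$ and $\gamma<1$, and set $\bar\alpha=\max(\alpha,8/\kappa)$. Then w.h.p.\ every ERM solution satisfies
\[
\sqrt d\,\|\hat f-g\|_1=\tO(d^{\bar\alpha/2}),\qquad\text{and, if $\phi$ is smooth,}\qquad \cS(\hat f-g)\le d^{\bar\alpha/2+o(1)}.
\]
If $\mu_0=\dots=\mu_{L-1}=0$ and $16<\kappa<L-1$, the same holds with $\bar\alpha=8/L$.
\end{theorem}

\emph{Proof sketch.} Consider the networks of norm at most $(1+r)B$ that fit the noisy samples. Attaching small random labels to the clean samples raises the ground state only to second order. Hence this class has Rademacher complexity about $\sqrt r$ on the clean samples, of which it is independent. Since $\hat f-g$ belongs to the class and vanishes on these samples, it is small. An interpolation inequality on great circles transfers the bound to the gradient. The details are in Appendix \ref{app:upper}. \qed

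\paragraph{The exact exponent.} For smooth $\phi$, $\gamma<1$ and $\alpha>8/\kappa$, Theorems \ref{thm:lower} and \ref{thm:upper} give
\[
\cS(\hat f-g)=d^{\alpha/2+o(1)}\qquad\text{at every width }k\ge N .
\]
Without smoothness, and in particular for ReLU, they still determine the test error: $\|\hat f-g\|_1$ equals $d^{(\alpha-1)/2}$ up to logarithms. ERM is then consistent, while its sensitivity diverges.

\paragraph{When over-parameterization is sufficient.} Some non-zero combination of $\cos t,\dots,\cos(Lt)$ has $\mu_0=\dots=\mu_{L-1}=0$, since these are fewer than $L$ linear conditions. With this activation, ERM has sensitivity at most $d^{4/L+o(1)}$ for all non-integer $\kappa\in(16,L-1)$. This holds already at $k=N$, where $p=\Theta(Nd)$ is the threshold of the universal law. As in \cite{BKM}, the bound concerns test points and not the global Lipschitz constant.

\section{Conclusions}

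For minimum-norm two-layer networks at large polynomial sample sizes, width beyond $N$ has no effect on robustness. What matters is whether the activation contains one of the two Hermite degrees adjacent to $\log N/\log d$.

Several cases remain open. We do not treat $\kappa\le3$, integer $\kappa$, trainable biases or non-Gaussian noise, and the two-sided law needs $\kappa>8$. We expect that the term $8/\kappa$ can be removed, but we have not proved it. The upper bound on the gradient does not cover ReLU. Finally, our results describe global and nearly global minimizers, and say nothing about the time needed to find them.

\appendix

\section{Additional Notation and Remarks}

A quantity is \emph{negligible} if it is $d^{-\omega(1)}$, and an event is \emph{overwhelming} if its complement has negligible probability. We use Gaussian concentration, the Sudakov--Fernique and Dudley inequalities, symmetrization and contraction in their standard forms \cite{Ver,LT}. We set $R=D_{\ell-1}/N$ and $\Pi=RK_{\ell-1}$.

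\paragraph{Harmonics.} We recall some standard facts \cite{DX}. An orthonormal basis $\Psi_m$ of the degree-$m$ harmonics on $\sqrt d\,\Sp$ satisfies $\Psi_m(x)^\top\Psi_m(x')=D_mQ_m(x^\top x'/d)$. Hence
\begin{equation}\label{eq:orth}
\E_z[q_m(w^\top z)q_j(w'^\top z)]=\mathbf 1_{m=j}Q_m(w^\top w'),\qquad
\int q_m(Xw)q_j(Xw)^\top\tau(dw)=\mathbf 1_{m=j}K_m .
\end{equation}
The average of a degree-$m$ harmonic over $\{w':w^\top w'=t\}$ is $Q_m(t)$ times its value at $w$. For fixed $m$, we have $1-Q_m(t)\le C(1-t)$.

Laplace's formula reads $Q_m(t)=\E(t+{\rm i}\sqrt{1-t^2}\,U)^m$, where $U$ is a coordinate of a uniform unit vector in $\R^{d-1}$. So $|Q_m(t)|\le\E(t^2+(1-t^2)U^2)^{m_0/2}$ for all $m\ge m_0$. For fixed $m_0\ge2$, uniformly in $m\ge m_0$ and $q\ge1$, this gives
\begin{equation}\label{eq:lap}
1-Q_m(t)\ge\tfrac12(1-t^2),\qquad |Q_m(t)|\le C(|t|+d^{-1/2})^{m_0},\qquad \|Q_m\|_q\le C(q/d)^{m_0/2}.
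\end{equation}

The density of $w^\top z$ is proportional to $(1-t^2/d)^{(d-3)/2}$. On $|t|\le\log d$, its ratio to the Gaussian density expands in powers of $1/d$. The $j$-th coefficient is a polynomial of degree at most $4j$, and the remainder after $j$ terms is $O(d^{-j}(1+|t|)^{4j})$. The region $|t|>\log d$ is negligible. Thus the coefficients of $q_m$ are within $O(1/d)$ of those of the normalized Hermite polynomial, and
\begin{equation}\label{eq:coef}
\sigma_m=\mu_m+O(1/d);\qquad \sigma_m=O(d^{-(L-m)/4})\ \text{ if } m<L\text{ and }\mu_0=\dots=\mu_{L-1}=0 .
\end{equation}

\paragraph{Low-degree projections.} Let $\|f\|_\infty\le d^{O(1)}$, and let $P$ be the projection of $f$ on some set of degrees at most $\ell$. Hypercontractivity \cite{Bec} gives $\|P\|_q\le Cq^{\ell/2}\|P\|_2$. Also, $\|P\|_2^2=\E[fP]\le\|f\|_1^{1-1/q}\|f\|_\infty^{1/q}\|P\|_q$. Taking $q=\log d$,
\begin{equation}\label{eq:hyper}
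\|P\|_2=\tO(\|f\|_1+d^{-2}).
\end{equation}

\paragraph{Great circles.} Let $(z,z')$ be a uniform orthogonal pair in $\sqrt d\,\Sp$, and put $f^\circ(t)=f(z\cos t+z'\sin t)$. For every $t$,
\begin{equation}\label{eq:circle}
\E|f^\circ(t)|=\|f\|_1,\qquad \E|(f^\circ)'(t)|=\Theta(\E|\nabla f(z)|).
\end{equation}
Two independent points of the sphere are joined by such an arc, with an independent angle at most $\pi$. Therefore
\begin{equation}\label{eq:cheeger}
\sqrt d\,\|f-\E f\|_1\le C\cS(f).
\end{equation}

\paragraph{Clipping.} Let $u$ be $\phi$ plus a polynomial of bounded degree and bounded coefficients. We write $\bar u(t)$ for the value of $u$ at the point of $[-\log d,\log d]$ nearest to $t$. Then $\bar u$ is $\tO(1)$-bounded and $\tO(1)$-Lipschitz, and $\E(u-\bar u)^2(w^\top z)$ is negligible.

\section{Useful Lemmas}

\begin{lemma}\label{lem:kernel}
With overwhelming probability, $\op\Pi\le2$ and
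\[
\sup_{m\ge m_0}\op{K_m-I}=\tO\big(\sqrt{N/d^{m_0}}\big)\qquad\text{for }m_0\in\{\ell,\ell+1,\ell+2\}.
\]
On this event $M$ is a norm, and $M(y)\le C|y|$ for all $y$.
\end{lemma}

\begin{proof}
We use decoupling, as in \cite{MMM}. For independent $v_i\in\R^D$ with $|v_i|^2\le b$, the matrix Chernoff bound \cite{Tro} gives $\op{\sum v_iv_i^\top}\le\frac32\op{\sum\E v_iv_i^\top}+Cb(t+\log D)$ with probability $1-e^{-t}$. Take $t=\log^4d$. With $v_i=\Psi_m(x_i)$, we get $\op\Pi\le2$, and $\op{K_m}=\tO(1)$ for fixed $m\ge\ell$.

With probability $1-e^{-t}$, all $|x_i^\top x_j|$ with $i\ne j$ are at most $\sqrt d\log^3d$. For $m\ge3\ell$, \eqref{eq:lap} then gives $\op{K_m-I}=\tO(Nd^{-3\ell/2})$, which suffices.

Now let $\ell\le m<3\ell$, fix $T\subset[N]$, and condition on $(x_j)_{j\notin T}$. The rows of the block $(K_m)_{T,T^c}$ are independent, with second-moment matrix $(K_m)_{T^c,T^c}/D_m$. On the event above their squared norms are $\tO(N/d^m)$. Replacing longer rows by zero and applying the Chernoff bound, the block has norm $\tO(\sqrt{N/d^m})$ with probability $1-3e^{-t}$. Its norm is always at most $N$, so the same bound holds in $L^{p_*}$. The matrix $K_m-I$ is four times the average of the zero-padded blocks over all $T$. Jensen's and Markov's inequalities give the bound.

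Finally, $K=\sum_m\sigma_m^2K_m\succeq cI$. The density $u(w)=\phi(Xw)^\top K^{-1}y$ satisfies $\int\phi(Xw)u\,d\tau=y$. Hence $M(y)\le\|u\|_2\le C|y|$.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $u$ be as in the definition of clipping. Each of the following holds with overwhelming probability.
\begin{enumerate}
\item[(i)] For fixed $c_i\in[0,1]$, the sum $\sum_ic_i\bar u(w^\top x_i)\bar u(w'^\top x_i)$ is within $\tO(\sqrt{Nd})$ of its mean, uniformly in $w,w'$. It is within $\tO(\sqrt N)$ of its mean in $L^{p_*}(\mathsf m)$, for any fixed measure $\mathsf m$ of bounded mass.
\item[(ii)] For fixed $T,T'\subset[N]$ and $K\in\{\Pi,K_\ell,K_{\ell+1}\}$, the sum $\sum_{i\in T,j\in T'}\bar u(w^\top x_i)K_{ij}\bar u(w'^\top x_j)$ is within $\tO(\sqrt{Nd^3})$ of its mean, uniformly in $w,w'$.
\item[(iii)] For fixed $m\ge3$, $\sup_w\sum_i|\phi_{\ge m}-\bar\phi_{\ge m}|(w^\top x_i)=O(d^{(m-1)/2})$.
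\end{enumerate}
\end{lemma}

\begin{proof}
The sums in (i) and (ii) are $d^{O(1)}$-Lipschitz in $(w,w')$. By a net argument, the uniform claims follow from bounds for a fixed pair with failure probability $O(e^{-t})$, where $t=d\log^2d$. For (i) this is Hoeffding's inequality. The same inequality bounds the $p_*$-th moment for each pair, and Fubini's theorem and Markov's inequality give the second claim.

For (ii), write $K_{ij}=e(x_i)^\top e(x_j)$, where $e$ is $\Psi_{\ell-1}/\sqrt N$ or $\Psi_m/\sqrt{D_m}$. In all cases $|e|\le1$ and $\E ee^\top\preceq I/N$. By polarization and scaling, it suffices to treat $|\sum_iZ_i|^2$, where $Z_i=u_i(x_i)e(x_i)$ and $|u_i|\le1$. Put $Z_i'=Z_i-\E Z_i$ and $S_j=\sum_i\E Z_i+\sum_{i\le j}Z_i'$. Since $|\E Z_i|\le N^{-1/2}$, we have $|S_0|\le\sqrt N$. The maximal Azuma inequality in Hilbert space \cite{Pin} gives $\max_j|S_j|\le C\sqrt{Nt}$ with probability $1-2e^{-t}$. Now
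\[
|S_N|^2-\E|S_N|^2=2\sum_iS_{i-1}^\top Z_i'+\sum_i\big(|Z_i'|^2-\E|Z_i'|^2\big).
\]
The last sum is $O(\sqrt{Nt})$ by Hoeffding's inequality. Stop the first one when $|S_j|$ exceeds $C\sqrt{Nt}$. It is then a martingale with increments at most $b=O(\sqrt{Nt})$ and predictable variation at most $v=O(Nt)$. Freedman's inequality \cite{Fre} bounds it by $C(\sqrt{vt}+bt)=O(\sqrt{Nt^3})$ with probability $1-2e^{-t}$.

For (iii), there are $e^{O(d)}$ sets of $\lceil d/\log d\rceil$ rows of $X$. By the norm bound for matrices with independent sub-Gaussian rows \cite{Ver}, all these submatrices have norm $O(\sqrt d)$. So for every $w$, fewer than $\lceil d/\log d\rceil$ of the numbers $|w^\top x_i|$ exceed $\log d$, and their squares sum to $O(d)$. It remains to use $|\phi_{\ge m}-\bar\phi_{\ge m}|(t)\le C|t|^{m-1}\mathbf 1\{|t|>\log d\}$.
\end{proof}

\begin{lemma}\label{lem:gs}
Fix $m\ge2$ and $a>0$. Then $\cE(Q_m)$ and $\cE_m$ are $\Theta(\sqrt d)$. Moreover, there is $c>0$ such that every admissible $\xi$ satisfies
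\[
\cE(\xi+aQ_m)\ge(1+c)\cE(\xi)-O(\sqrt{\log d}).
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, $\cE$ is increasing in each coefficient. Since $\phi$ is Lipschitz, \eqref{eq:orth} gives $\sum_j\sigma_j^2(1-Q_j(w^\top w'))\le C|w-w'|^2$. Thus each field $H$ in the statement has increments of variance $O(|w-w'|^2)$. By Sudakov--Fernique, $\E\sup_TH\le C\,\E\sup_{w\in T}|\zeta^\top w|$ for all $T\subset\Sp$, where $\zeta\sim\mathcal N(0,I_d)$. By Gaussian concentration, $\E\sup|H|=\E\sup H+O(1)$. The upper bounds $O(\sqrt d)$ follow.

Let $G$ have covariance $Q_m$. The increments of $|\zeta^\top w|$ are centered, with sub-Gaussian norm $O(\min|w\pm w'|)$. By \eqref{eq:lap}, this is at most a constant times the canonical metric of $G$. Talagrand's comparison theorem \cite[Section 8.6]{Ver} says that such a centered process has expected supremum at most a constant times that of $G$. So $\E\sup_T|\zeta^\top w|\le1+C\,\E\sup_TG$. With $T=\Sp$, this gives $\cE(Q_m)=\Omega(\sqrt d)$. Since $\mu_j\ne0$ for some $j\ge m$, also $\cE_m=\Omega(\sqrt d)$.

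Let $H,H'$ be copies of $H^\xi$, with $H,H',G$ independent. We have shown that $\E\sup_TH'\le C_1(1+\E\sup_TG)$ for every $T$. Put $t=\sqrt a/C_1$, condition on $H$, and consider the non-empty sets $T_j=\{j\le H<j+1\}$. There are at most $n_H=2\sup|H|+2$ of them. By Gaussian concentration,
\begin{align*}
\E_{H'}\sup(H+tH')&\le\max_j\Big(j+t\,\E\sup_{T_j}H'\Big)+C\sqrt{\log n_H}\\
&\le\E_G\sup(H+\sqrt a\,G)+C'\sqrt{\log n_H}.
\end{align*}
Take the expectation over $H$, and note that $H+tH'$ has the law of $\sqrt{1+t^2}\,H$.
\end{proof}

For a field $H$, let $F(H)=\beta^{-1}\log\int\cosh(\beta H)\,d\tau$ be its free energy.

\begin{lemma}\label{lem:chi}
If the increments of a centered Gaussian field $H$ have variance at most $d^{O(1)}|w-w'|^2$, then $\sup|H|-F(H)$ is non-negative and has mean $\tO(\sqrt d/J)$. For admissible $\xi$ and any set $T$ of degrees,
\[
\sum_{m\in T}\xi_m\chi_m\le\cE\Big(\sum_{m\in T}\xi_mQ_m\Big),\qquad \sum_m\xi_m\chi_m\ge\cE(\xi)-\tO(\sqrt d/J).
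\]
\end{lemma}

\begin{proof}
By Dudley's inequality, the largest oscillation of $H$ on a cap of radius $d^{-C}$ has mean at most $1/d$, for large $C$. Such a cap has measure $e^{-O(d\log d)}$. Integrating over the cap around a maximizer of $|H|$ proves the first claim, as $d/\beta=\sqrt d/J$.

Let $H_T$ be the part of $H^\xi$ with degrees in $T$. Gaussian integration by parts gives $\E\langle sH_T(w)\rangle=\sum_{m\in T}\xi_m\chi_m$. The left side is at most $\E\sup|H_T|$. When $T$ contains all degrees it is at least $\E F(H^\xi)$, because relative entropy is non-negative.
\end{proof}

\section{Proofs for Non-Robustness}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:response}}

\paragraph{Comparison with the invariant field.} Let $\langle\cdot\rangle_t$ be the Gibbs average for $\sqrt t\,H+\sqrt{1-t}\,H^\xi$, with the two fields independent. Put $E_{ab}=s_as_bE(w_a,w_b)$. For a bounded deterministic function $U$ of two replicas, Gaussian integration by parts \cite{Pan} gives
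\begin{equation}\label{eq:interp}
\frac{d}{dt}\E\langle U\rangle_t=\frac{\beta^2}2\,\E\Big\langle U\Big(\sum_{a,b\le2}E_{ab}-4\sum_{a\le2}E_{a3}-2E_{33}+6E_{34}\Big)\Big\rangle_t .
\end{equation}
For $U\ge0$, the logarithmic derivative is at most $10\beta^2\|E\|_\infty=o(1)$ in absolute value. So for every $t$, the averaged law of two replicas is at most twice the law at $t=0$. In particular, the averaged law of each $w_a$ is at most $2\tau$. The same interpolation gives $|\E F(H)-\E F(H^\xi)|\le\beta\|E\|_\infty$.

\paragraph{Hermite expansion.} Let $\Gamma(w,w')=v(w)^\top v(w')$. For a continuous vector-valued function $\psi$ on $\Sp$, put
\[
K_\psi(w,w')=\psi(w)^\top\psi(w'),\qquad A(\zeta)=\langle s\psi(w)\rangle_1 .
\]
Let $A_j$ be the component of $A$ of Hermite degree $j$ in $\zeta$, so that $\E|A_j|^2=|\E\nabla^jA|^2/j!$. Since $A$ is odd, $A_j=0$ for even $j$.

Differentiating an average over $i$ replicas inserts the tensor factor
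\[
\beta\Big(\sum_{a\le i}s_av(w_a)-i\,s_{i+1}v(w_{i+1})\Big).
\]
So $\E\nabla^jA$ is $\beta^j$ times a sum of $2^jj!$ tensors of the form
\[
\pm\E\Big\langle s_1\psi(w_1)\otimes\bigotimes_{b\le j}s_{a_b}v(w_{a_b})\Big\rangle_1 .
\]
Let $(w_a')$ be a copy of the replicas drawn with independent disorder. The squared norm of such a tensor is at most $\E[\,|K_\psi(w_1,w_1')|\prod_b|\Gamma(w_{a_b},w_{a_b}')|\,]$. Each pair $(w_a,w_a')$ has law at most $4\,\tau\otimes\tau$. H\"older's inequality and $j!\le j^j$ therefore give
\begin{equation}\label{eq:chaos}
\E|A_j|^2\le4\|K_\psi\|_2\,\big(4\beta^2j\,\|\Gamma\|_{2j}\big)^j .
\end{equation}
By \eqref{eq:hyp}, the last bracket is at most $1/2$ for all $j\le J$.

\paragraph{Proof of \eqref{eq:super}.} Take $\psi=v$. Then $A=\nabla_\zeta F(H)$, $|A|=O(1)$ and $\|K_\psi\|_2\le1/J$. So
\[
{\rm Var}\,F(H)=\sum_j\frac{\E|A_j|^2}{j+1}\le\sum_{j\le J}\E|A_j|^2+\frac{\E|A|^2}J=O(1/J).
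\]
Both $J^{-1/2}$ and $\beta\|E\|_\infty$ are at most $\sqrt d/J$. It remains to apply Lemma \ref{lem:chi} to $H$ and $H^\xi$.

\paragraph{Proof of \eqref{eq:resp}.} Let $\psi$ be an $L^2(\tau)$-orthonormal basis of the span of the $N$ functions $w\mapsto\phi(w^\top x_i)$. Then $\|K_\psi\|_2\le\sqrt N$ and $\E|A|^2\le2N$. We have $A_1=L_1\zeta$, where
\[
L_t=\beta\,\E\big\langle\psi(w_1)\big(v(w_1)-s_1s_2v(w_2)\big)^\top\big\rangle_t .
\]
At $t=0$ the law of the replicas is rotation invariant. By the averaging property of harmonics,
\[
L_0\zeta=\int\psi\,u\,d\tau,\qquad u:=\sum_m\chi_m\mathsf P_mH .
\]
Apply \eqref{eq:interp} to $L_t$, and bound each term with an independent copy, as above. Then $|dL_t/dt|^2$ is at most $C\beta^6$ times the largest of the quantities
\[
\E\big|K_\psi(w_1,w_1')\,\Gamma(w_a,w_a')\,E(w_b,w_c)\,E(w_b',w_c')\big|,\qquad a\le2,\quad b,c\le4 .
\]
The law of $(w_b,w_c)$ is at most $2\mathsf m$. H\"older's inequality with exponents $(2,6,6,6)$ gives $|L_1-L_0|^2\le C\beta^6\varrho^3\sqrt N$.

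Put $\rho=1-p_*/J$. Take the Gibbs measure for the disorder $\rho\zeta+\sqrt{1-\rho^2}\,\zeta'$, weight it by $s$, average over an independent standard Gaussian $\zeta'$, and divide by $\rho$. This defines a signed measure $\nu$ on $\Sp$ with total variation at most $1/\rho$. By Mehler's formula, $\int\psi\,d\nu=\sum_j\rho^{j-1}A_j$. The error $e=\int\psi\,d\nu-\int\psi u\,d\tau$ thus satisfies
\[
\E|e|^2=|L_1-L_0|^2+\sum_{j\ge3}\rho^{2j-2}\,\E|A_j|^2 .
\]
For $j\le p_*/2$ we have $\|\Gamma\|_{2j}\le\varrho$, so by \eqref{eq:chaos} these terms sum to $\tO(\beta^6\varrho^3\sqrt N)$. The terms with $p_*/2<j\le J$ are at most $4\sqrt N2^{-j}$. Those with $j>J$ sum to at most $2N\rho^{2J-2}$. Both contributions are negligible.

The measure $\nu-(e^\top\psi)\tau$ has the same integrals against $\psi$, and hence against $\phi(Xw)$, as $u\tau$. Its total variation is at most $1/\rho+|e|$. This proves \eqref{eq:resp}. \qed

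\subsection{Choice of parameters}\label{sec:param}

We use Theorem \ref{thm:response} in two regimes.
\begin{center}
\begin{tabular}{lcccc}
 & $\kappa$ & $\vartheta$ & $\|E\|_\infty$ & $\varrho$\\ \hline
coarse & $>3$ & $\min(1,\kappa-3)/10$ & $\tO(\sqrt{d/N})$ & $\tO(1/\sqrt N)$\\
fine & $>8$ & $1-8/\kappa$ & $\tO(\sqrt{d^3/N})$ & $\tO(\sqrt{d^3/N})$
\end{tabular}
\end{center}
We have $\beta^2J=d^{1+3\vartheta}$, and $\|\xi\|_{2J}=O((J/d)^{(\ell-1)/2})$ by \eqref{eq:lap}. So \eqref{eq:hyp} follows from
\[
1+3\vartheta<\tfrac12(1-\vartheta)(\ell-1),\qquad 6\vartheta<\kappa-3\ \text{(coarse)},\qquad 6\vartheta<\kappa-5\ \text{(fine)}.
\]
The right side of \eqref{eq:resp} is $1+\tO(1/J)$ if $8\vartheta\le\kappa-3$ (coarse), or $8\vartheta\le\kappa-15/2$ (fine). All these inequalities hold. In the coarse regime, the first one has left side at most $1.3$ and right side at least $1.35$. In the fine regime, it follows from $4-24/\kappa<4-4/\kappa$, and the others follow from $8\vartheta<\kappa-8$.

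From now on we condition on an $X$ for which the instances of Lemmas \ref{lem:kernel} and \ref{lem:cov} that we use hold. Our fields have the form
\[
H(w)=V^{-1/2}\lambda^\top\bar u(Xw),
\]
where $\lambda$ is a centered Gaussian vector, $u=\sum_mu_mq_m$ and $V=\Theta(N)$. Clipping has a negligible effect on $\sum_m\chi_m\mathsf P_mH$ in $L^2(\tau)$. So \eqref{eq:orth} turns \eqref{eq:resp} into
\begin{equation}\label{eq:use}
\E\,M\Big(\sum_m\chi_m\sigma_mu_mK_m\lambda\Big)\le\big(1+\tO(1/J)\big)\sqrt V .
\end{equation}

Suppose that $\lambda$ has independent entries, with fixed variances in $[0,1]$ summing to $V$, and that $\xi=\sum_mu_m^2Q_m$ is admissible. Then Lemma \ref{lem:cov}(i) and \eqref{eq:lap} give the bound on $\|E\|_\infty$ in both regimes. They give the bound on $\varrho$ in the fine regime, and also in the coarse regime if $u_{\ell-1}=0$.

Put $W_m(\lambda)=\sup_w|\lambda^\top\phi_{\ge m}(Xw)|$. For such $\lambda$, \eqref{eq:super} and Lemma \ref{lem:cov}(iii) give, in either regime,
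\begin{equation}\label{eq:W}
\E\big|W_m(\lambda)-\sqrt V\cE_m\big|=\tO\big(\sqrt{Nd}/J+d^{(m-1)/2}\big),\qquad m\in\{\ell-1,\ell,\ell+1\}.
\end{equation}
This also holds after averaging over $X$, since the exceptional $X$ contribute a negligible amount.

\subsection{Proof of Theorem \ref{thm:norm}}

Write $h=\phi_{\ge\ell}$ and $\bar\chi=\sum_{m\ge\ell}\sigma_m^2\chi_m$. Both $\bar\chi$ and $\cR$ depend on the covariance $\xi$ in use. By Lemma \ref{lem:kernel}, we always have $\op{\cR-\bar\chi I}=o(\bar\chi)$. Also, $M$ is $O(1)$-Lipschitz, so $M(\epsilon)\le\E M(\epsilon)+\log d$ w.h.p. Since $\log d=o(B/d)$, it suffices to bound $\E M(\epsilon)$.

\paragraph{The leading constant.} For $\zeta\sim\mathcal N(0,I_N)$ and any $N\times N$ matrix $T$, Jensen's inequality gives $\E M(T\zeta)\le\op T\,\E M(\zeta)$. Apply \eqref{eq:use} in the coarse regime with $u=h$ and $\lambda=\zeta$. By Lemma \ref{lem:chi}, $\bar\chi=(1-o(1))\cE_\ell$. Hence
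\[
\E M(\zeta)\le(1+o(1))\sqrt N/\cE_\ell+o(1)\,\E M(\zeta).
\]
So $\E M(\zeta)=O(B)$, and
\begin{equation}\label{eq:T}
\E M(T\epsilon)\le CB\op T\qquad\text{for every }T .
\end{equation}
Repeating the argument with $\lambda=\epsilon$ gives $\E M(\epsilon)\le(1+o(1))B$.

\paragraph{Inverting the response kernel.} We now work in the fine regime, and put $r_0=r_++1/J$. We claim that for fixed $b\in[0,1/2]$,
\begin{equation}\label{eq:fine}
\E M\big((I-b\Pi)\epsilon\big)\le\big(1-bR+Cb^2R+\tO(r_0)\big)B,
\end{equation}
where $C$ does not depend on $b$. The case $b=0$ proves the theorem when $\mu_{\ell-1}=0$.

Let $r_1=r_0\log^{C'}d$ with $C'$ large, and let
\[
\omega=1-2bR+b^2R+4(b^2R+r_1)N/n=1+o(1).
\]
For $a=(a_\ell,a_{\ell+1})\in[0,1]^2$, set $a_m=0$ for $m>\ell+1$ and define
\[
\xi^a=\sum_{m\ge\ell}\sigma_m^2\Big(\omega-\frac{2a_m(N-1)}{D_m}\Big)Q_m .
\]
This covariance is admissible, and its $\bar\chi$ is $\Theta(\sqrt d)$ by Lemma \ref{lem:chi}. By \eqref{eq:interp}, the map $a\mapsto(\sigma_m^2\chi_m/\bar\chi)_{m=\ell,\ell+1}$ from $[0,1]^2$ to itself is continuous. Let $a$ be a fixed point, given by Brouwer's theorem. It does not depend on $X$.

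Lemma \ref{lem:chi} with $T=\{\ell\}$ gives $a_\ell=O(|\sigma_\ell|)$. By \eqref{eq:coef}, $a_mN/D_m=O(r_0)$ for all $m$. By Lemma \ref{lem:kernel}, the matrix $\Delta=\sum_ma_m(K_m-I)$ satisfies
\begin{equation}\label{eq:Delta}
\op\Delta^2\le r_1,\qquad \op{\cR/\bar\chi-I-\Delta}=\tO(1/d).
\end{equation}
Moreover, $\omega\bar\chi\ge\sum_m\xi_m^a\chi_m\ge\sqrt{\omega-O(r_0)}\,\cE_\ell-\tO(\sqrt d/J)$, so
\begin{equation}\label{eq:chibar}
\sqrt n/\bar\chi\le\big(\sqrt\omega+\tO(r_0)\big)B .
\end{equation}

Next we construct a field with covariance close to $\xi^a$. Let $S$ be the coordinate projection on the noisy samples. The vector $\lambda_0=(I-\Delta)(I-b\Pi)\epsilon$ has covariance $(I-T)S(I-T)^\top$, where $T=b\Pi+\Delta(I-b\Pi)$. Since $0\preceq\Pi\preceq2I$,
\[
TST^\top\preceq4b^2\Pi+2r_1I,\qquad
b(\Delta\Pi S+S\Pi\Delta)\preceq b^2S\Pi S+\Delta\Pi\Delta\preceq b^2S\Pi S+2r_1I .
\]
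So the covariance of $\lambda_0$ is at most
\[
\Sigma=S-(b\Pi+\Delta)S-S(b\Pi+\Delta)+b^2S\Pi S+4b^2\Pi+4r_1I .
\]
Add an independent centered Gaussian vector to $\lambda_0$ to obtain $\lambda$ with covariance $\Sigma$. The field $n^{-1/2}\lambda^\top\bar h(Xw)$ has covariance $n^{-1}\bar h(Xw)^\top\Sigma\,\bar h(Xw')$. By Lemma \ref{lem:cov}, this is uniformly within $\tO(\sqrt{d^3/N})$ of its mean over $X$.

Up to a negligible error, we may compute that mean with $h$ in place of $\bar h$. The diagonal of $\Sigma$ is deterministic with sum $n\omega$, and it contributes $\omega\sum_{m\ge\ell}\sigma_m^2Q_m$. Off the diagonal, the terms containing $\Pi$ have mean zero, because $h$ has no component of degree $\ell-1$. For $i\ne j$ and $m\ge\ell$, \eqref{eq:orth} gives
\[
\E\big[h(w^\top x_i)(K_m)_{ij}h(w'^\top x_j)\big]=\sigma_m^2Q_m(w^\top w')/D_m ,
\]
and $\Delta S+S\Delta$ contains $2n(N-1)$ such terms for each $m$. The mean is therefore $\xi^a$.

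So \eqref{eq:use} applies, and Jensen's inequality removes the added vector:
\[
\E M(\cR\lambda_0)\le\E M(\cR\lambda)\le\big(1+\tO(1/J)\big)\sqrt n .
\]
By \eqref{eq:Delta}, $\op{\cR(I-\Delta)/\bar\chi-I}=\tO(r_0)$. Now \eqref{eq:T} and \eqref{eq:chibar} give \eqref{eq:fine}.

\paragraph{The saving from degree $\ell-1$.} Suppose that $\mu_{\ell-1}\ne0$, so $R=\Theta(r_-)$. Apply \eqref{eq:use} in the fine regime with $\lambda=\epsilon$ and $u=h+\frac12\sigma_{\ell-1}q_{\ell-1}$. For the corresponding covariance, put $\chi'=\frac12\sigma_{\ell-1}^2\chi_{\ell-1}$. Lemmas \ref{lem:gs} and \ref{lem:chi} give
\[
\bar\chi\le\cE_\ell,\qquad \bar\chi+\chi'/2\ge(1+c)\cE_\ell .
\]
In particular, $t=\bar\chi/\chi'$ is $O(1)$. From \eqref{eq:use} and \eqref{eq:T}, $\E M(\bar\chi\epsilon+\chi'K_{\ell-1}\epsilon)\le(1+o(1))\sqrt n$. Dividing by $\chi'$, we get, for large $d$,
\[
\E M(t\epsilon+K_{\ell-1}\epsilon)\le(t+\tfrac12)B .
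\]
Since $(1+bRt)\epsilon=(I-b\Pi)\epsilon+bR(t\epsilon+K_{\ell-1}\epsilon)$, this and \eqref{eq:fine} yield
\[
(1+bRt)\,\E M(\epsilon)\le\big(1+bRt-\tfrac12bR+Cb^2R+\tO(r_0)\big)B .
\]
A small constant $b$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Solutions exist by Lemma \ref{lem:kernel}. For an ERM solution, the network $f=\hat f-g$ satisfies
\begin{equation}\label{eq:reduce}
f(X)=\epsilon,\qquad \nB f\le M(\epsilon)+2\nB g=M(\epsilon)+O(B/d).
\end{equation}
For the networks in the second sentence of (a), the same argument and Theorem \ref{thm:norm} give $\nB f\le(1+c_0+o(1))B$.

Let $f_0=\E_zf(z)$. Symmetrization and contraction give $\E\sup_w|\sum_i(\phi(w^\top x_i)-\sigma_0)|=O(\sqrt{Nd})$. Since $\sum_if(x_i)=\sum_i\epsilon_i$, we get $|f_0|=\tO(1)$ w.h.p., uniformly over these networks. Next, put
\[
\Xi_m(\lambda)=\sup\{\lambda^\top P(X):\ \deg P<m,\ \|P\|_2\le1\}.
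\]
Expanding in an orthonormal basis shows that $\E\,\Xi_m(\lambda)^2=O(Nd^{m-1})$ when $\lambda$ has independent centered entries of bounded variance.

Let $P$ be the part of $f$ with degrees $1,\dots,m-1$. Splitting $|\epsilon|^2=\epsilon^\top f(X)$ by degree gives, w.h.p.,
\begin{equation}\label{eq:split}
n\le\nB f\,W_m(\epsilon)+\tO\big(\sqrt{Nd^{m-1}}\big)\|P\|_2+\tO(\sqrt N).
\end{equation}

\paragraph{Part (a).} Take $m=\ell+1$. Since $d^{\ell/2}$ is polynomially smaller than $\sqrt{Nd}$, \eqref{eq:W} gives $W_m(\epsilon)\le(1+o(1))\sqrt n\,\cE_{\ell+1}$ w.h.p. By Lemma \ref{lem:gs}, $\cE_{\ell+1}\le(1-c)\cE_\ell$. So for small $c_0$, the first term on the right of \eqref{eq:split} is at most $(1-c/2)n$. Hence $\|P\|_2=\tilde\Omega(\sqrt{N/d^\ell})$.

\paragraph{Part (b).} If $r_+=\Theta(d^{\alpha-1})$, the claim is part (a). Otherwise $r_-=\Theta(d^{\alpha-1})$. Then $r_+$, $d^{-1+8/\kappa}$ and $\sqrt{r_-/d}$ are all polynomially smaller than $r_-$. Take $m=\ell$, and note that $d^{(\ell-1)/2}=\sqrt{Nd}\sqrt{r_-/d}$. Theorem \ref{thm:norm} and \eqref{eq:W} in the fine regime give $\nB f\,W_\ell(\epsilon)\le(1-cr_-/2)n$ w.h.p. Now \eqref{eq:split} yields $\|P\|_2=\tilde\Omega(\sqrt{r_-})$.

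In both cases, \eqref{eq:hyper} transfers the lower bound from $\|P\|_2$ to $\|f\|_1$ and $\|f-f_0\|_1$. Then \eqref{eq:cheeger} gives the bound on $\cS(f)$. \qed

\section{Proofs for Robustness}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We work in the fine regime and put $r=1/J+r_++r_-=\Theta(d^{\bar\alpha-1})$. By Theorem \ref{thm:norm} and \eqref{eq:reduce}, there is a deterministic $B'=(1+\tO(r))B$ such that, w.h.p., every $\hat f-g$ lies in
\[
\mathcal F=\{f:\ \nB f\le B',\ f(x_i)=\epsilon_i\text{ for }i\le n\}
\]
and vanishes at the clean inputs $x_{n+1},\dots,x_N$. The class $\mathcal F$ is independent of these inputs.

\paragraph{Complexity on the clean samples.} Let $\zeta_i$, $i>n$, be fresh standard Gaussians, and let $\eta\in(0,1)$. Put $\lambda_i=\epsilon_i$ for $i\le n$ and $\lambda_i=\eta\zeta_i$ for $i>n$. The variances sum to $V=(1+O(\eta^2))n$.

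Let $m=\ell$ if $\mu_{\ell-1}\neq0$, and $m=\ell-1$ otherwise. In both cases
\[
d^{m-1}=O(rN),\qquad d^{(m-1)/2}=O(r\sqrt{Nd}),\qquad \cE_m\le(1+O(1/d))\cE_\ell .
\]
The last bound uses \eqref{eq:coef} and $\cE_{\ell-1}\le\cE_\ell+|\sigma_{\ell-1}|\,\cE(Q_{\ell-1})$. By \eqref{eq:W}, and since $\E\big||\epsilon|^2-n\big|=O(\sqrt N)$,
\[
\E\big(B'W_m(\lambda)-|\epsilon|^2\big)_+\le\big(C\eta^2+\tO(r)\big)N,\qquad \E\,\Xi_m(\lambda)=O(\sqrt r\,N).
\]
For $f\in\mathcal F$ with $\|f\|_1\ge d^{-2}$, splitting by degree and using \eqref{eq:hyper} gives
\[
|\epsilon|^2+\eta\sum_{i>n}\zeta_if(x_i)=\lambda^\top f(X)\le B'W_m(\lambda)+\tO(1)\,\|f\|_1\,\Xi_m(\lambda).
\]
For $\delta\ge d^{-2}$, let $\mathcal G=\{0\}\cup\{f/\|f\|_1:f\in\mathcal F,\ \|f\|_1\ge\delta\}$. The last two displays imply
\[
\E\sup_{u\in\mathcal G}\frac1N\sum_{i>n}\zeta_iu(x_i)\le\frac{C\eta}\delta+\frac{\tO(r)}{\eta\delta}+\frac{\tO(\sqrt r)}\eta .
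\]
This is $o(1)$ for $\eta=\Lambda\sqrt r$ and $\delta=\Lambda^2\sqrt r$, where $\Lambda$ is a large enough power of $\log d$.

\paragraph{Test error.} We have $N-n=\Theta(N)$. Symmetrization and contraction, conditionally on $\mathcal F$, give
\[
\E\sup_{u\in\mathcal G}\Big(\|u\|_1-\frac1{N-n}\sum_{i>n}|u(x_i)|\Big)=o(1).
\]
The supremum is non-negative, and it equals one if some non-zero $u\in\mathcal G$ vanishes at all clean inputs. So w.h.p.\ there is no such $u$. Hence $\|\hat f-g\|_1<\delta=\tO(\sqrt r)$, which is the first claim.

\paragraph{Sensitivity.} Let $\phi$ be smooth, put $f=\hat f-g$, and fix $j\ge2$. The moments of $w^\top z$ are bounded, so $\E|(f^\circ)^{(j)}(t)|\le C_j\nB f$. The Kolmogorov--Stein inequality \cite{Ste} on the circle states that $\|u'\|_1\le C_j\|u\|_1^{1-1/j}\|u^{(j)}\|_1^{1/j}$. Apply it to $f^\circ$ and take expectations, using H\"older's inequality and \eqref{eq:circle}:
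\[
\cS(f)\le C_j\sqrt d\,\|f\|_1^{1-1/j}\nB f^{1/j}.
\]
Since $\nB f\le d^{O(1)}$ and $j$ is arbitrary, $\cS(f)\le d^{\bar\alpha/2+o(1)}$.

\paragraph{Long gaps.} Finally, let $\mu_0=\dots=\mu_{L-1}=0$ and $16<\kappa<L-1$. By \eqref{eq:lap} and \eqref{eq:coef}, every admissible $\xi$ has $\|\xi\|_{2J}=O((J/d)^{L/2})$. With $\vartheta=1-8/L$, we get $\beta^2J\|\xi\|_{2J}=O(d^{-24/L})$. The other conditions of Appendix \ref{sec:param}, namely $6\vartheta<\kappa-5$ and $8\vartheta\le\kappa-15/2$, hold because $\kappa>16$. These conditions are all that the fine regime requires of $\vartheta$. The proofs above therefore apply with $r=1/J=d^{-1+8/L}$.
\end{proof}

\end{document}
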